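# A short saddle point proof of the min–max robustness of convex norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Burgard, Krause, Kreber and Morales (2021) relate regularized regression to min–max robust regression when the loss is an increasing convex function of a nonzero semi-norm and the penalties are increasing convex functions of norms. We give a short proof of this relation. For strictly increasing functions, one subgradient yields positive uncertainty set parameters and a perturbation that forms a saddle point with every regularized estimate. Thus, all these estimates solve the same min–max problem. The proof needs no formula for the worst-case loss, no constraint qualification and no differentiability. Equality of the full solution sets, which is the literal reading of the original statement, is false in general. We prove it under conditions that cover Ridge regression, the LASSO and the Elastic Net whenever the response is not in the column space of the design matrix.

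**Keywords** Measurement errors · Regularized regression · Robust optimization · Saddle point

## 1 Introduction

Covariates in a regression are often recorded with errors whose distribution is unknown. One way to guard against such errors is to bound their size and to fit the model for the worst case. Let $y\in\mathbb R^n$ be the response vector, $X\in\mathbb R^{n\times p}$ the observed design matrix, and $g$ a semi-norm on $\mathbb R^n$. Collect norms $h_1,\dots,h_d$ on $\mathbb R^p$ in the vector $h=(h_1,\dots,h_d)^\top$. For $\varphi\in(0,\infty)^d$, the min–max problem is

$$
\min_{\beta\in\mathbb R^p}\ \max_{\Delta\in\mathbb U_\varphi}L(\beta,\Delta),\qquad L(\beta,\Delta)=g\big(y-(X+\Delta)\beta\big),\tag{1}
$$

with the uncertainty set

$$
\mathbb U_\varphi=\big\{\Delta\in\mathbb R^{n\times p}: g(\Delta\gamma)\le\varphi^\top h(\gamma)\text{ for all }\gamma\in\mathbb R^p\big\}.
$$

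Regularized regression leaves the design matrix unchanged and solves

$$
\min_{\beta\in\mathbb R^p}P(\beta),\qquad P(\beta)=f\big(g(y-X\beta)\big)+\sum_{l=1}^d\lambda_lf_l\big(h_l(\beta)\big).\tag{2}
$$

Ridge regression, the LASSO and the Elastic Net all have this form.

El Ghaoui and Lebret (1997) connected the two approaches for least squares, and Xu et al. (2010) did so for the LASSO. Bertsimas and Copenhaver (2018) treated an arbitrary semi-norm loss with a norm penalty. Burgard et al. (2021, Theorem 1), following a working paper by Burgard et al. (2019), admitted increasing convex functions $f,f_1,\dots,f_d$. This line of work rests on an exact evaluation of the inner maximum in (1). The evaluation produces a third optimization problem, which then has to be matched with (2).

In this paper, we pass from (2) to (1) directly. We exhibit one feasible perturbation under which no coefficient vector does better than the regularized estimate does in its worst case. Both this perturbation and $\varphi$ come from a single inequality. We assume that $g$ is not identically zero, that the $\lambda_l$ are positive, and that $f,f_1,\dots,f_d$ are convex and strictly increasing.

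One correction to the original statement is necessary. It is printed as an equation between two argmins, and as an equation between sets it is false. We prove, in the full generality of its hypotheses, that one $\varphi$ makes every solution of (2) a solution of (1). This is the form that Burgard et al. (2021, Sect. 3.1) use to recover their uncertainty sets. It gives the printed equation whenever the min–max solution is unique.

The paper is arranged as follows. Section 2 states the theorem and compares its proof with the established route. Section 3 treats equality of the solution sets and the values of the parameters. Section 4 concludes. Appendix 1 contains the complete proof of the theorem. Appendices 2 and 3 are needed only for Sect. 3.

## 2 Min–max robustification

### 2.1 The generalized equivalence

We write $\mathbb R_+=[0,\infty)$ and work under the hypotheses of Burgard et al. (2021), with "increasing" understood strictly. Example 2 below shows that this reading is necessary.

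**Assumption 1** The function $g$ is a semi-norm that is not identically zero, $h_1,\dots,h_d$ are norms, $\lambda_1,\dots,\lambda_d$ are positive, and $f,f_1,\dots,f_d:\mathbb R_+\to\mathbb R_+$ are convex and strictly increasing.

Let $\mathcal R_\varphi$ and $\mathcal S$ denote the solution sets of (1) and (2), respectively. The established route starts from the following result, which we state for the norm $\varphi^\top h$.

**Proposition 1** (Bertsimas and Copenhaver 2018, Theorem 1) *Let $g$ and $h$ be as in Assumption 1. For all $\varphi\in(0,\infty)^d$ and $\beta\in\mathbb R^p$,*

$$
\max_{\Delta\in\mathbb U_\varphi}L(\beta,\Delta)=G_\varphi(\beta),\qquad\text{where }G_\varphi(\beta)=g(y-X\beta)+\varphi^\top h(\beta).
$$

Our main result is proved without this proposition.

**Theorem 1** *Under Assumption 1, the set $\mathcal S$ is nonempty, and there are $\varphi\in(0,\infty)^d$ and $\Delta^*\in\mathbb U_\varphi$ such that*

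$$
L(\hat\beta,\Delta)\le L(\beta,\Delta^*)\qquad\text{for all }\hat\beta\in\mathcal S,\ \Delta\in\mathbb U_\varphi,\ \beta\in\mathbb R^p.\tag{3}
$$

*Consequently,*

$$
\operatorname*{argmin}_{\beta\in\mathbb R^p}\Big[f\big(g(y-X\beta)\big)+\sum_{l=1}^d\lambda_lf_l\big(h_l(\beta)\big)\Big]\ \subseteq\ \operatorname*{argmin}_{\beta\in\mathbb R^p}\ \max_{\Delta\in\mathbb U_\varphi}g\big(y-(X+\Delta)\beta\big),\tag{4}
$$

*with equality if the min–max problem has only one solution.*

The proof is given in Appendix 1. Apart from elementary convexity and compactness, it uses one textbook fact, and it uses it once: *for every convex function $V:\mathbb R^k\to\mathbb R$ and every $x_0$, there is a subgradient $w$, that is, $V(x)\ge V(x_0)+w^\top(x-x_0)$ for all $x$* (Rockafellar 1970, Theorem 23.4).

We apply this fact to the optimal value of (2), viewed as a function of the response and of shifts in the $d$ norms. After scaling, the subgradient is a pair $(\xi,\varphi)$. Its second part defines the uncertainty set. Its first part is a direction that a feasible perturbation removes from the design, so that $\xi^\top(X+\Delta^*)=0$. No choice of $\beta$ can then bring the loss below $\xi^\top y$, and no feasible perturbation raises the loss of $\hat\beta$ above that value.

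### 2.2 Relation to earlier arguments

The established route has two stages.

1. Proposition 1 is proved by constructing a worst-case matrix for each $\beta$. This takes a supporting functional of the penalty norm and a separate case for residuals with $g(y-X\beta)=0$.
2. A solution of (2) is shown to minimize $G_\varphi$ for some $\varphi$. The usual tools are subdifferential sum and chain rules, or an auxiliary constrained problem with Lagrange duality and a constraint qualification (see Kloft et al. 2011 for one penalty). The resulting weights must also be shown to be positive and valid for all solutions at once.

Each stage requires its own separation argument. In Appendix 1, one subgradient inequality and three substitutions replace both stages. We never evaluate the worst-case loss at a general $\beta$, and zero residuals need no special treatment. The conclusion (3) also says more than (4), since it makes $(\hat\beta,\Delta^*)$ a saddle point of $L$.

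This comparison refers to the route through $G_\varphi$ that appears in the main text of Burgard et al. (2021). We did not have access to their supplemental file, so we make no line-by-line comparison with it.

The ingredients are classical. Reading multipliers off a value function is the perturbation approach to duality (Rockafellar 1970, Sects. 28–29). Rank-one perturbations occur in El Ghaoui and Lebret (1997), Xu et al. (2010), and Bertsimas and Copenhaver (2018). Xu et al. (2010) also use perturbations that make covariates irrelevant in order to explain sparsity. Our contribution is to vary the response and the norms together, so that the same subgradient supplies the uncertainty set and the perturbation.

## 3 Solution sets and uncertainty set parameters

### 3.1 Equality of the solution sets

Two examples show that the inclusion in (4) and the strictness in Assumption 1 cannot be dispensed with.

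**Example 1** (Equality can fail for every $\varphi$.) Let $n=p=d=1$, $X=y=\lambda_1=1$, $g=h_1=|\cdot|$ and $f(z)=f_1(z)=z^2$. Then (2) is the Ridge problem with objective $(1-\beta)^2+\beta^2$, so $\mathcal S=\{1/2\}$. We have $\mathbb U_\varphi=[-\varphi,\varphi]$, and the worst-case loss is $|1-\beta|+\varphi|\beta|$. Hence

$$
\mathcal R_\varphi=\{1\}\ \text{ if }\varphi<1,\qquad \mathcal R_\varphi=[0,1]\ \text{ if }\varphi=1,\qquad \mathcal R_\varphi=\{0\}\ \text{ if }\varphi>1.
$$

None of these sets equals $\mathcal S$.

**Example 2** (Nondecreasing penalties are not enough.) Let $n=2$, $p=d=1$, $X=(1,0)^\top$, $y=(1,1)^\top$, $g=\|\cdot\|_2$, $h_1=|\cdot|$, $f(z)=z^2$ and $f_1\equiv0$. Then $\mathcal S=\{1\}$. The worst-case loss is $\sqrt{(1-\beta)^2+1}+\varphi|\beta|$, whose derivative at $\beta=1$ is $\varphi$. Thus (4) fails for every $\varphi>0$.

Equality does hold in many common settings. A norm is called strictly convex if the triangle inequality is tight only when one of the two vectors is a nonnegative multiple of the other.

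**Proposition 2** *Let Assumption 1 hold and let $\varphi$ be as in Theorem 1. Suppose that $g$ is a strictly convex norm and that $y$ is not in the column space of $X$. If $d=1$, or $X$ has full column rank, or some $h_l$ is strictly convex, then $\mathcal S=\mathcal R_\varphi$.*

The proof is given in Appendix 2. Since the $\ell_2$-norm is strictly convex, the proposition covers Ridge regression, the LASSO and the Elastic Net whenever $y$ is not in the column space of $X$.

### 3.2 Recovering the parameters

The construction also identifies $\varphi$, and the passage from $\lambda$ to $\varphi$ can be reversed.

**Proposition 3** *Let Assumption 1 hold, and let $\hat\beta\ne0$ satisfy $\rho=g(y-X\hat\beta)>0$.*

*(a) If $\hat\beta\in\mathcal S$, $f$ is differentiable at $\rho$, and each $f_l$ is differentiable at $h_l(\hat\beta)$, then Theorem 1 holds with*

$$
\varphi_l=\frac{\lambda_lf_l'\big(h_l(\hat\beta)\big)}{f'(\rho)},\qquad l=1,\dots,d.
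$$

*(b) If $\hat\beta\in\mathcal R_\varphi$ for some $\varphi\in(0,\infty)^d$, then $\hat\beta$ solves (2) for suitable $\lambda_1,\dots,\lambda_d>0$.*

The proof is given in Appendix 3. For the loss $\|y-X\beta\|_2^2$, with $\hat\beta\neq0$ and $\rho=\|y-X\hat\beta\|_2>0$, part (a) gives the following values.

| Method | Penalty | Uncertainty set parameters |
|---|---|---|
| Ridge regression | $\lambda\lVert\beta\rVert_2^2$ | $\varphi=\lambda\lVert\hat\beta\rVert_2/\rho$ |
| LASSO | $\lambda\lVert\beta\rVert_1$ | $\varphi=\lambda/(2\rho)$ |
| Elastic Net | $\lambda_1\lVert\beta\rVert_1+\lambda_2\lVert\beta\rVert_2^2$ | $\varphi_1=\lambda_1/(2\rho)$, $\varphi_2=\lambda_2\lVert\hat\beta\rVert_2/\rho$ |

The first row agrees with Proposition 4 of Burgard et al. (2021). Their Proposition 5 gives $\lambda/\rho$ for the LASSO, which is the value for the loss $\tfrac12\|y-X\beta\|_2^2$.

## 4 Conclusion

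Under Assumption 1, a single subgradient of the optimal value shows that all regularized estimates are min–max robust for one uncertainty set. The same subgradient provides a least favorable perturbation. The min–max problem may have further solutions, as in Example 1, and Proposition 2 gives conditions that exclude them. We have not characterized equality of the solution sets for general semi-norm losses.

## Appendix 1: Proof of Theorem 1

We may assume that $g$ is a norm. Indeed, projecting $y$ and the columns of $X$ and $\Delta$ onto the orthogonal complement of $\{z:g(z)=0\}$ changes neither $P$, nor $L$, nor membership in $\mathbb U_\varphi$, and $g$ is a norm on this nonzero space. Then $\mathbb U_\varphi$ is compact, so the maxima in (1) are attained. The function $P$ is finite and convex, and it tends to infinity with $h_1(\beta)$. Hence $\mathcal S\ne\emptyset$.

It suffices to prove (3), since (3) gives $\max_\Delta L(\hat\beta,\Delta)\le L(\beta,\Delta^*)\le\max_\Delta L(\beta,\Delta)$. If $\mathcal S=\{0\}$, choose $\varphi$ so large that $\Delta^*=-X$ lies in $\mathbb U_\varphi$. Both sides of (3) then equal $g(y)$. So assume that $\mathcal S$ contains a nonzero vector.

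**One inequality.** For $r,z\in\mathbb R^n$ and $s,t\in\mathbb R^d$, put

$$
Q(r,t)=f\big(g(r)\big)+\sum_{l=1}^d\lambda_lf_l\big(\max\{t_l,0\}\big),\qquad V(z,s)=\inf_{\beta}Q\big(z-X\beta,\ s+h(\beta)\big).
$$

The function $Q$ is nonnegative, convex, and nondecreasing in each $t_l$. The expression under the infimum is therefore nonnegative and jointly convex in $(z,s,\beta)$. Thus $V$ is finite and convex, with $V(y,0)=\min P$. Let $(\xi,\varphi)$ be a subgradient of $V$ at $(y,0)$. Since $V(r+X\beta,\,t-h(\beta))\le Q(r,t)$, we have

$$
\xi^\top(r+X\beta-y)+\varphi^\top\big(t-h(\beta)\big)\le Q(r,t)-\min P\qquad\text{for all }r,t,\beta.\tag{5}
$$

Let $a$ maximize $\xi^\top a$ subject to $g(a)=1$, and put $\kappa=\xi^\top a\ge0$. Then $\xi^\top z\le\kappa g(z)$ for all $z$.

**Three substitutions in (5).**

(i) Take $\beta\in\mathcal S\setminus\{0\}$ and $r=y-X\beta$, and let $t$ be $h(\beta)$ with its $l$-th entry set to zero. This gives $-\varphi_lh_l(\beta)\le\lambda_l\big[f_l(0)-f_l(h_l(\beta))\big]<0$. Hence $\varphi_l>0$ for every $l$.

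(ii) Take $r=0$, $t=0$ and $\beta=\pm\tau\gamma$. Dividing by $\tau$ and letting $\tau\to\infty$ gives

$$
|\xi^\top X\gamma|\le\varphi^\top h(\gamma)\qquad\text{for all }\gamma\in\mathbb R^p.\tag{6}
$$

(iii) For any $\hat\beta\in\mathcal S$, take $r=g(y-X\hat\beta)\,a$, $t=h(\hat\beta)$ and $\beta=0$. The right side of (5) vanishes, so

$$
\kappa\,g(y-X\hat\beta)+\varphi^\top h(\hat\beta)\le\xi^\top y.\tag{7}
$$

**The saddle point.** For $\hat\beta\ne0$, the left side of (7) is positive. Hence $\xi\ne0$ and $\kappa>0$. Dividing $(\xi,\varphi)$ by $\kappa$, we obtain (6) and (7) with $\kappa=1$. Define

$$
\Delta^*=-a\,\xi^\top X.
$$

Since $g(\Delta^*\gamma)=|\xi^\top X\gamma|$, inequality (6) shows that $\Delta^*\in\mathbb U_\varphi$. Since $\xi^\top a=1$, we have $\xi^\top(X+\Delta^*)=0$. For all $\hat\beta\in\mathcal S$, $\Delta\in\mathbb U_\varphi$ and $\beta\in\mathbb R^p$, the triangle inequality and (7) now give

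$$
L(\hat\beta,\Delta)\le g(y-X\hat\beta)+\varphi^\top h(\hat\beta)\le\xi^\top y=\xi^\top\big(y-(X+\Delta^*)\beta\big)\le L(\beta,\Delta^*).\qquad\blacksquare
$$

## Appendix 2: Proofs of Propositions 1 and 2

*Proposition 1.* For completeness, we recall the argument of Bertsimas and Copenhaver (2018). Put $H=\varphi^\top h$ and $r=y-X\beta$. The triangle inequality gives $L(\beta,\Delta)\le G_\varphi(\beta)$ on $\mathbb U_\varphi$.

Let $v$ be a subgradient of $H$ at $\beta$, so that $H(\gamma)\ge H(\beta)+v^\top(\gamma-\beta)$ for all $\gamma$. Scaling $\gamma$ shows that $|v^\top\gamma|\le H(\gamma)$, and taking $\gamma=0$ then shows that $v^\top\beta=H(\beta)$. Let $u=r/g(r)$ if $g(r)>0$, and otherwise let $u$ be any vector with $g(u)=1$. Then $\Delta=-uv^\top$ lies in $\mathbb U_\varphi$, and $L(\beta,\Delta)=g(r+H(\beta)u)=G_\varphi(\beta)$. $\blacksquare$

*Proposition 2.* Fix $\hat\beta\in\mathcal S$ and let $\beta\in\mathcal R_\varphi$. By Theorem 1 and Proposition 1, both vectors minimize the convex function $G_\varphi$, and so does their midpoint. Therefore the triangle inequality is tight for $g$ at the two residuals, and for each $h_l$ at $\beta$ and $\hat\beta$.

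Both residuals are nonzero, so strict convexity gives $y-X\beta=c\,(y-X\hat\beta)$ with $c>0$. Then $(1-c)y$ lies in the column space of $X$, which forces $c=1$. It follows that $X\beta=X\hat\beta$, and hence that $\varphi^\top h(\beta)=\varphi^\top h(\hat\beta)$.

If $d=1$, these two equations give $P(\beta)=P(\hat\beta)$. If $X$ has full column rank, the first gives $\beta=\hat\beta$. If some $h_l$ is strictly convex, one of $\beta,\hat\beta$ is a nonnegative multiple of the other, and the second equation gives $\beta=\hat\beta$. In each case $\beta\in\mathcal S$. $\blacksquare$

## Appendix 3: Proof of Proposition 3

(a) Consider $(\xi,\varphi)$ from Appendix 1 before the division by $\kappa$, and set $\beta=\hat\beta$ in (5). Let $\varepsilon$ be small, of either sign, and let $e_l$ be the $l$-th unit vector. The choice $r=y-X\hat\beta$, $t=h(\hat\beta)+\varepsilon e_l$ gives

$$
\varepsilon\varphi_l\le\lambda_l\big[f_l(h_l(\hat\beta)+\varepsilon)-f_l(h_l(\hat\beta))\big].
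$$

Hence $\varphi_l=\lambda_lf_l'(h_l(\hat\beta))$. The choice $r=(\rho+\varepsilon)a$, $t=h(\hat\beta)$, together with $\xi^\top(y-X\hat\beta)\le\kappa\rho$, gives $\varepsilon\kappa\le f(\rho+\varepsilon)-f(\rho)$. Hence $\kappa=f'(\rho)$. Division by $\kappa$ yields the formula.

(b) Let $c_0$ be a subgradient of $f$ at $\rho$, and let $c_l$ be a subgradient of $f_l$ at $h_l(\hat\beta)$. These exist and are positive, because the arguments are positive and the functions are convex and strictly increasing. Put $\lambda_l=c_0\varphi_l/c_l$. Summing the subgradient inequalities and using Proposition 1, we obtain for every $\beta$

$$
P(\beta)-P(\hat\beta)\ge c_0\big[G_\varphi(\beta)-G_\varphi(\hat\beta)\big]\ge0.\qquad\blacksquare
$$
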